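# Values Without Strategies: Limits of Anytime Guarantees in Uncountable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover, Křetínský, Meggendorfer and Weininger gave guaranteed, converging bounds on the maximal reachability probability of an absorbing, uncountable Markov decision process whose value function has a known Lipschitz constant. We ask whether the same assumptions yield a *strategy* guaranteed to achieve the lower bound. For algorithms that query the transition function as a black box they do not, and we determine the shortfall instance by instance.

Suppose that there are at least two actions, no non-terminal state is isolated, the first transition has no non-terminal atoms, and the Lipschitz constant is not tight. We give a closed formula bounding the winning probability that any always-correct algorithm can guarantee for a strategy. One algorithm attains the formula in the limit whenever the first transition is continuous in the action. If the state space or the action space is connected, the formula is just the probability of hitting the target in one step. On cubes of dimension at least two, the bound also holds for controllers that query the model at run time, under any budget fixed in advance.

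If every step terminates with probability at least $1/H$, synthesis becomes possible but stays more expensive. On $[0,1]^d$ with two actions, fix $d$, a Lipschitz constant of at least one and a small precision. Then $O(H^d)$ queries approximate all values, whereas a strategy that is near-optimal from every state takes $\tilde\Theta(H^{2d})$ queries, even with bounded-error randomization. The lower bound persists unless the controller may make $\tilde\Omega(H^d)$ queries within a single run.

## 1 Introduction

Markov decision processes (MDP) with uncountable state and action spaces model controlled physical systems under noise. When such a system is safety-critical, its analysis should deliver two things: a reliable estimate of the best achievable probability of success, and a controller that reliably achieves it.

Grover, Křetínský, Meggendorfer and Weininger [7] looked for the weakest assumptions that deliver the first. Their distinctive step is to require Lipschitz continuity only of the *value function*, leaving the transition function unconstrained. Together with almost-sure absorption, this yields an anytime algorithm for unbounded reachability. Their theorems concern values. Their experiments also read actions off the bounds, and they suggest using the method to verify solutions found by learning.

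Our *first goal* is to find out how far the guarantees extend to strategies. The answer depends on the highest value of a state in which two actions are tied. Above this level optimal play can be certified, and once the value has dropped to it, nothing more can be. Our *second goal* is to quantify the gap when the speed of absorption is known, as it is for discounted objectives.

**Our Contribution.** We prove the following in a black-box query model.

- **Section 3:** On every instance satisfying three regularity conditions, no always-correct algorithm certifies a strategy beyond an explicit number $\Gamma$ (Theorem 3). In dimension two and higher, run-time queries under any prescribed budget do not help. The bound is attained if the first transition is continuous in the action (Theorem 6). It can be $0$ while the value is $0.99$.
- **Section 4:** With horizon $H$, Lipschitz constant $C\ge1$ and precision $\varepsilon$, values on $[0,1]^d$ cost $O((CH/\varepsilon)^d)$ queries. For small $\varepsilon$ and at least logarithmic $H$, control from every state needs $\tilde\Omega((CH^2/\varepsilon)^d)$ queries beforehand or $\tilde\Omega((CH/\varepsilon)^d)$ during the run (Theorem 9). The first bound is tight up to logarithms.
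- **Section 5:** If the transition function has a known Lipschitz constant, the same bounds yield certified strategies at no extra cost. The two continuity assumptions therefore differ sharply for synthesis.

**Related work.** Abstraction methods synthesize controllers with guarantees by using knowledge of the dynamics on whole cells, see e.g. [14, 6]. Reachability is not PAC-learnable, even in finite MDP [17]. That obstruction is a worst-case one and applies to values as well. Ours holds on each regular instance, in a class where values can always be certified.

Acting greedily on approximate values loses a factor of the horizon [12]. With state aggregation, the loss is of order $H^2$ times the aggregation error [15]. This is known to be attained by *particular methods*, such as approximate value and policy iteration [16, 10, 9]. Other methods save one factor $H$. They use non-stationary strategies when the Bellman operator can be approximated uniformly [10], or they weight states by the strategy's own trajectories [16, 2, 9]. Finite-horizon regret bounds for Lipschitz optimal values appear in [13, 11]. Theorem 9 shows that *no* method saves this factor if it must succeed from every state, or if its preprocessing is deterministic. We know of no earlier separation of this kind.

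Query lower bounds for values in continuous MDP go back to [1], and [18] treats the value at a single state. Preprocessing and decision-time samples are traded off in [8], for a different model. Section 4 borrows two devices: hiding a good leaf in a tree [4], and repeating such trees so that losses accumulate [3]. States that share a value but differ in their dynamics also underlie lower bounds in offline learning [5].

## 2 Preliminaries

A *frame* consists of compact metric spaces $S$ and $Act$ with $|Act|\ge2$, disjoint non-empty closed sets $T,R\subseteq S$ (target and sink), an initial state $s_0\in N:=S\setminus(T\cup R)$, and a constant $C>0$. All metrics are written $\rho$, and state-action pairs carry the sum metric. Every action is available in every state. Algorithms know the frame.

An *MDP* is a Borel kernel $\Delta$ from $S\times Act$ to $S$ under which all states of $T$ move to a fixed $\top\in T$ and all states of $R$ to a fixed $\bot\in R$. We write $\mu\langle f\rangle=\int f\,d\mu$ and use the total variation distance $\sup_Y|\mu(Y)-\nu(Y)|$.

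A run $X_0A_0X_1\cdots$ *wins* if it visits $T$. The value $V(s)$ is the supremum of the winning probability from $s$ over all randomized, history-dependent strategies, and $Q(s,a)=\Delta(s,a)\langle V\rangle$. For a continuous function $f$ on pairs, put $\bar f(s)=\max_a f(s,a)$. A strategy is *greedy* for $f$ if it always picks a maximizer. Borel greedy strategies exist by compactness.

An *instance* is an MDP satisfying the assumptions of [7], whose letters we keep.

- **B: Sampling.** There is a *sampler*: a sequence of pairs such that every pair $(s,a)$ is the limit of a subsequence along which $\Delta$ converges to $\Delta(s,a)$ in total variation.
- **C: Value Lipschitz Continuity.** $Q$, and hence $V=\bar Q$, is $C$-Lipschitz.
- **D: Absorption.** From every state, every strategy reaches $T\cup R$ almost surely.

We impose B on all pairs, where [7] needs only reachable ones. It holds whenever the set of transition distributions is separable in total variation. A sampler remains a sampler if finitely many pairs are put in front of it.

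An *oracle* for an instance answers two kinds of queries. It returns the next pair of a sampler, or, given $(s,a,\eta)$, a distribution at total variation distance less than $\eta$ from $\Delta(s,a)$. This is at least as strong as the approximation of integrals in Assumption A of [7]. Computation between queries is free, and all procedures are measurable.

A *controller* is a strategy that may also query the oracle during the run. It has *budget* $q:\mathbb N\to\mathbb N$ if, whatever the answers, it makes at most $q(n)$ queries before choosing $A_n$. Budget $0$ gives ordinary strategies.

A *synthesis algorithm* queries the oracle and from time to time outputs a controller $\pi$ and a number $b$. It is *sound* if, for every instance and oracle, each output $\pi$ wins from $s_0$ with probability at least $b$. We take it to be deterministic. A randomized algorithm that is correct for every outcome of its coins is covered by fixing the coins.

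**Lemma 1.** *Let an MDP satisfy D. Let $f:S\times Act\to[0,1]$ be continuous, equal to $1$ on $T\times Act$ and to $0$ on $R\times Act$.*

1. *If $f\le\Delta\langle\bar f\rangle$, then strategies greedy for $f$ win from each $s$ with probability at least $\bar f(s)$, and $f\le Q$.*
2. *If $f\ge\Delta\langle\bar f\rangle$, then $f\ge Q$.*
3. *The winning probability of any strategy from $s$ is $V(s)-\mathbb E\sum_n\big(V(X_n)-Q(X_n,A_n)\big)$.*

*Proof.* By D, both $\bar f(X_n)$ and $V(X_n)$ converge almost surely to the indicator of winning. In (1), $\bar f(X_n)$ is a bounded submartingale under a greedy strategy. In (2), it is a bounded supermartingale under every strategy. For (3), telescope $\mathbb E\,V(X_n)$. ∎

We use the anytime algorithm of [7] in the following form. Start with $L_0(s,a)=(1-C\rho(s,T))^+$ and $U_0(s,a)=\min\{1,C\rho(s,R)\}$. In round $t$, obtain the next sampled pair $z_t$ and a $1/t$-approximation $\mu_t$ of $\Delta(z_t)$, and set

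$$L_t=\max\{L_{t-1},\ \mu_t\langle\bar L_{t-1}\rangle-\tfrac1t-C\rho(\cdot,z_t)\},$$
$$U_t=\min\{U_{t-1},\ \mu_t\langle\bar U_{t-1}\rangle+\tfrac1t+C\rho(\cdot,z_t)\}.$$

**Lemma 2** (after [7]). *On every instance, $L_t\le Q\le U_t$, and both bounds converge to $Q$ uniformly.*

*Proof.* The inequalities follow by induction from C. The bounds are monotone in $t$ and $C$-Lipschitz, so they have uniform limits $L_\infty,U_\infty$. Passing to the subsequences in B gives $L_\infty\ge\Delta\langle\bar L_\infty\rangle$ and $U_\infty\le\Delta\langle\bar U_\infty\rangle$. By Lemma 1, $U_\infty\le Q\le L_\infty$. ∎

## 3 Certified Strategies under Absorption

We first state the conditions on the instance, then bound what can be certified, and finally attain the bound.

### 3.1 Assumptions

An instance is *regular* if it satisfies the following.

- **E1: No Isolated States.** $N$ has no isolated points.
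- **E2: Diffuse First Step.** No distribution $\Delta(s_0,a)$ has an atom in $N$.
- **E3: Slack.** The least Lipschitz constant of $Q$ is strictly below $C$.

E1 and E2 exclude finite MDP, in which an algorithm can inspect every reachable state. E3 holds after any increase of a valid constant. For run-time queries we need one more condition.

- **F: Thickness.** Every non-empty open $O\subseteq N$ satisfies $\limsup_{r\to0}r\,P(O,r)=\infty$, where $P(O,r)$ is the largest number of disjoint open balls of radius $r$ inside $O$.

F holds if $N$ is an open subset of $[0,1]^d$ with $d\ge2$.

### 3.2 Assumptions Applied: The Certifiable Value

The second-best value $V_2(s)=\sup_{a\ne a'}\min\{Q(s,a),Q(s,a')\}$ is $C$-Lipschitz. Call a state in the closure of $N$ *critical* if $V_2(s)=V(s)$. Let $v^*$ be the largest value of a critical state, or $0$ if there is none. For $u,x\in[0,1]$, put

$$g_u(x)=\frac{x-u}{1-u}\ \text{ if }x>u,\qquad g_u(x)=0\ \text{ otherwise.}$$

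Let $G$ equal $1$ on $T$ and $g_{v^*}\circ V$ elsewhere. The *certifiable value* of the instance is

$$\Gamma=\sup_a\ \Delta(s_0,a)\langle G\rangle .$$

**Theorem 3.** *Let a sound synthesis algorithm output $(\pi,b)$ on a regular instance. Then $b\le\Gamma$ in each of the following cases:*

- *(a) $\pi$ is a strategy;*
- *(b) F holds and $\pi$ has a budget.*

The budget in (b) may grow arbitrarily fast and may depend on everything the algorithm has seen.

*Proof sketch.* The algorithm has inspected finitely many pairs to finite precision. Without contradicting the answers, we flatten $Q$ near a critical state of value $v^*$, so that two actions are tied on an open set. Every unqueried pair outside this set is rewired to move to a terminal state or to one state $y_1$ of the set, in proportions that preserve its value. The mass sent directly to $T$ is at most $G$.

Behind $y_1$ lie many stages. Each offers two corridors, one of which ends in a tiny risk $\kappa$ of falling into the sink. Correct choices lose nothing, so $Q$ changes by at most $\kappa$, while wrong choices add up. For (a), each stage is repeated until the risk matters. For (b), the corridors are too long to explore within the budget, and F provides room for far more than $1/\kappa$ stages. Appendix A.1 has the full proof. ∎

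**Corollary 4.** *If $S$ or $Act$ is connected, then $\Gamma=\sup_a\Delta(s_0,a)(T)$.*

*Proof.* If $S$ is connected, $T$ has a boundary point. It lies in the closure of $N$ and all its actions have value $1$, so $v^*=1$. If $Act$ is connected, no action is isolated, so every state of $N$ is critical. In both cases $G$ is the indicator of $T$. ∎

**Example 5.** Let $S=[0,1]$, $T=\{1\}$, $R=\{0\}$, $s_0=0.99$ and $C=3$, with two actions at distance $1$. Under the first action, a state $x\in N$ terminates with probability $|x-s_0|$, in which case it moves to $1$ with probability $x$ and to $0$ otherwise. If it does not terminate, it moves uniformly within distance $\min\{x,1-x\}$ of $x$. The second action moves to $0$ with probability $1-x$ and otherwise acts like the first.

The probability of terminating within two steps is bounded away from zero, so D holds. By Lemma 1, the actions have values $x$ and $x^2$, and the instance is regular. The first action is strictly better throughout $N$, and the bounds of Lemma 2 converge to $V(s_0)=0.99$. Yet $\Gamma=0$, so no sound algorithm ever certifies that a given strategy wins with positive probability.

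Intermediate cases occur too. Let $N=[0,1]$ with two isolated terminal states, and let the two actions terminate at once, winning with probability $x$ and $1-x$. As the only exception, the first action at $s_0=3/4$ moves uniformly in $N$. Then $V(s_0)=3/4$, $v^*=1/2$ and $\Gamma=1/2$.

### 3.3 Attaining the Bound

Call $s\in N$ *settled* in round $t$ if some action $a$ satisfies $L_t(s,a)>U_t(s,a')$ for all $a'\ne a$. Fix a dense sequence of actions $a_1,a_2,\dots$. After round $t$ of the bound iteration, proceed as follows.

1. Let $u_t$ be the supremum of $\bar U_t$ over the unsettled states of $N$, or $0$ if there are none.
2. Let $G_t$ equal $1$ on $T$ and $g_{u_t}\circ\bar L_t$ elsewhere.
3. For $i\le t$, obtain a $1/t$-approximation $\nu_i$ of $\Delta(s_0,a_i)$. Set $b_t=\max_{i\le t}\nu_i\langle G_t\rangle-1/t$.
4. Output $b_t$ and the strategy that first plays a maximizing $a_i$ and then is greedy for $L_t$.

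**Theorem 6.** *This algorithm is sound. If $a\mapsto\Delta(s_0,a)$ is continuous in total variation, for example if $Act$ is finite, then $\liminf_t b_t\ge\Gamma$. If the instance is also regular, then $b_t\to\Gamma$.*

*Proof sketch.* Greedy play is optimal until the value first drops to $u_t$ or below. Optional stopping turns this into the guarantee $G_t$. By compactness, $\limsup_t u_t\le v^*$. See Appendix A.2. ∎

The requirement of a budget in Theorem 3(b) cannot be dropped.

**Proposition 7.** *For every $\varepsilon>0$, one controller makes finitely many queries per step and wins with probability at least $V(s_0)-\varepsilon$ on every instance.*

*Proof.* Before choosing $A_n$, continue the bound iteration until $U_t-L_t\le\varepsilon2^{-n-1}$ everywhere, and then act greedily for $L_t$. This gives $V(X_n)-Q(X_n,A_n)\le\varepsilon2^{-n-1}$. Apply Lemma 1(3). ∎

## 4 Strategies under a Known Horizon

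The systems behind Theorem 3 take very long to be absorbed. We now exclude this by assumption and count queries.

### 4.1 Assumptions

Let $S=[0,1]^d\cup\{\top,\bot\}$ with the maximum metric on the cube, $T=\{\top\}$, $R=\{\bot\}$, $Act=\{0,1\}$ and $C\ge1$. The two actions are at distance $1$, and each terminal state is at distance $1$ from every other state. Assumption C then says that both functions $Q(\cdot,a)$ are $C$-Lipschitz on the cube.

- **D.H: Known Horizon.** Every transition from the cube enters $\{\top,\bot\}$ with probability at least $1/H$.

In this section queries return $\Delta(s,a)$ exactly. A *procedure* may be randomized. It makes at most $n_{\rm off}$ queries and outputs a controller. The controller is then placed in a start state and makes at most $n_{\rm run}$ queries in its whole run. Both limits apply whatever the answers. The controller is *$\varepsilon$-optimal at $s$* if it wins from $s$ with probability at least $V(s)-\varepsilon$.

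### 4.2 Assumptions Applied: The Query Bounds

The upper bounds are the standard ones for aggregation [12, 15].

**Proposition 8.** *Under D.H, $2\lceil CH/(2\varepsilon)\rceil^d$ fixed queries determine $Q$ up to $\varepsilon$ everywhere. Likewise, $2\lceil CH^2/\varepsilon\rceil^d$ fixed queries yield a strategy that is $\varepsilon$-optimal at every state.*

*Proof.* Query a grid of $\lceil1/(2h)\rceil^d$ points that comes within $h$ of every point of the cube. Solve the finite MDP obtained by rounding successors to the grid, and extend its solution by rounding. The maximal error $e$ satisfies $e\le Ch+(1-1/H)e$, so $e\le ChH$. A greedy strategy loses at most $2e$ per step, and hence at most $2ChH^2$ by Lemma 1(3). ∎

The additional factor $H$ per dimension cannot be avoided.

**Theorem 9.** *Let $0<\varepsilon\le2^{-16}$, $H\ge1$ and $\Lambda=\lceil d\log_2(CH/\varepsilon)\rceil$, and assume $H\ge16\Lambda$. Suppose a procedure has one of the following properties on all instances satisfying D.H:*

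- *(i) for every state $s$, with probability at least $2/3$ its controller is $\varepsilon$-optimal at $s$;*
- *(ii) its first phase is deterministic, and its controller is $\varepsilon$-optimal at $s_0$.*

*Then, with $c=2^{-23}$,*

$$n_{\rm off}\ge\Big(\frac{c\,CH^2}{\varepsilon\Lambda^2}\Big)^d\qquad\text{or}\qquad n_{\rm run}\ge\Big(\frac{c\,CH}{\varepsilon\Lambda}\Big)^d .$$

Thus, below the first threshold, lookahead succeeds only if a single run may cost about as much as approximating all values from scratch.

*Proof sketch.* One leaf of a decision tree is better than the others by about $\varepsilon\Lambda/H$. Its advantage comes from one needle in a search tree behind it. Values within a search tree differ by a further factor of about $\Lambda/H$, so its nodes can be packed very densely.

On a hidden set of states we place a second copy of the decision tree. It has the same values, but its leaves lead back to its root. A controller started there faces the same decision about $H/\Lambda$ times. It loses more than $\varepsilon$ unless it finds the needle or the good hidden leaf, and the hidden leaves become accessible only at run time. See Appendix A.3. ∎

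## 5 Discussion

### 5.1 Relation to Lipschitz Transition Functions

Suppose $\Delta$ is promised to be $C$-Lipschitz in total variation. Then $\Delta\langle f\rangle$ is $C$-Lipschitz for every measurable $f:S\to[0,1]$. Hence $L_0$ and every cone added up to round $t$ lie below $\Delta\langle\bar L_t\rangle$ at all pairs. By Lemma 1(1), the greedy strategy achieves $\bar L_t$ from every state, with no further queries.

Under Assumption C alone, a cone is only known to lie below $Q$. It proves that a good strategy exists without identifying one. The difference between the two assumptions, which [7] regards as slight, is therefore decisive for synthesis.

### 5.2 Scope

Our results do not contradict the theorems of [7], which concern values. They do limit its use for verifying learned solutions, because Theorem 3 applies however the strategy was found.

Theorem 3 concerns guarantees that are always correct. With a simulator and a permitted error probability, a given strategy can be evaluated from $s_0$ by sampling runs. Neither lower bound covers algorithms that read a symbolic description of $\Delta$. We have not settled Theorem 3(b) in dimension one, where only part (a) applies, nor the logarithmic factors in Theorem 9.

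## 6 Conclusion

A Lipschitz value function and absorption suffice to certify values. On regular instances whose first transition is continuous in the action, they certify strategies exactly up to $\Gamma$, which on connected spaces is the one-step probability of winning. A known horizon restores synthesis, but squares the dependence of the query cost on the horizon, up to logarithms. It remains to identify the weakest promise on the dynamics under which strategies cost no more than values.

## A Technical Proofs

For a point $c$ and a radius $r$, write $w_c(x)=\min\{1,(2-\rho(x,c)/r)^+\}$. This function is $1/r$-Lipschitz, equals $1$ within distance $r$ of $c$, and vanishes outside the open ball of radius $2r$.

### A.1 Proof of Theorem 3

If $v^*=0$, then $G=V$ and $\Gamma=V(s_0)$, so the claim follows from soundness. Assume $v:=v^*>0$.

Let $Z$ be the finite set of pairs in $N\times Act$ at which $\Delta$ was queried before the output. Take any $\eta>0$ so small that all answers remain valid when each $\Delta(z)$, $z\in Z$, is changed by at most $\eta$. We construct a random instance consistent with these answers on which $\pi$ wins with average probability at most $\Gamma+2\eta$.

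**Step 1: Flattening.** For small $\delta>0$, let $\varphi:[0,1]\to[0,1]$ be the continuous map that fixes $0$ and $1$, equals $v$ on $[v-\delta,v+\delta]\cap[0,1]$, and is linear on each remaining interval. It is non-decreasing and satisfies $\varphi(x)\le\max\{x,v\}$. As $\delta\to0$, it converges uniformly to the identity and its Lipschitz constant tends to $1$.

Put $Q'=\varphi\circ Q$ and $V'=\varphi\circ V=\bar{Q}'$. By E3, for small $\delta$ the function $Q'$ has a Lipschitz constant $C'<C$.

For $z\in Z$, choose $t_z\in\{\top,\bot\}$ and the least $\lambda_z\in[0,1]$ such that

$$(1-\lambda_z)\,\Delta(z)\langle V'\rangle+\lambda_zV'(t_z)=Q'(z).\tag{1}$$

If $Q(z)\in\{0,1\}$, then $V=Q(z)$ holds $\Delta(z)$-almost surely, so $\lambda_z=0$. Otherwise $\Delta(z)\langle V'\rangle$ and $Q'(z)$ both tend to $Q(z)\in(0,1)$, so $\lambda_z\to0$. Fix $\delta$ such that $C'<C$ and all $\lambda_z\le\eta/2$.

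Take a critical state $y$ with $V(y)=v$, and distinct actions $\alpha_0,\alpha_1$ with $Q(y,\alpha_i)>v-\delta$. Since $y$ lies in the closure of $N$, there is a non-empty open subset of $N$ on which

$$Q'(\cdot,\alpha_0)=Q'(\cdot,\alpha_1)=V'=v .$$

By E1, it contains arbitrarily many disjoint non-empty open sets. We can therefore choose one of them, $O$, that contains neither $s_0$ nor a state occurring in $Z$, and satisfies $\Delta(z)(O)\le\eta/2$ for all $z\in Z$.

**Step 2: The new MDP.** The construction has parameters $K$, $r$, $p\in(0,1]$ and $\ell_1,\dots,\ell_K\ge1$, chosen in Steps 5 and 6. We require $r\le\rho(\alpha_0,\alpha_1)$ and $\kappa:=(C-C')r<1$. We also require that $O$ contain $3K$ disjoint open balls of radius $2r$. Name their centres $y_j,c_{j,0},c_{j,1}$ for $1\le j\le K$.

Put $\psi_1(a)=\min\{1,\rho(a,\alpha_0)/\rho(\alpha_0,\alpha_1)\}$ and $\psi_0=1-\psi_1$, so that $\psi_i(\alpha_i)=1$. Define

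$$e_{j,i}(x,a)=w_{y_j}(x)\,\psi_i(a)+w_{c_{j,i}}(x).$$

These functions sum to at most $1$.

*Corridor $(j,i)$* is a sequence of $\ell_j$ states, drawn independently from an atomless distribution on the open ball of radius $r$ around $c_{j,i}$. Such a distribution exists because this ball is a Polish space without isolated points. Almost surely all corridor states are distinct. Independently, draw $\theta\in\{0,1\}^K$ uniformly, and call corridor $(j,\theta_j)$ *bad*.

In a state $x\in O$, action $a$ moves to $\bot$ with probability $1-Q'(x,a)/v$. Otherwise the following rules apply.

1. If $x$ is not a corridor state, move to the first state of corridor $(j,i)$ with probability $e_{j,i}(x,a)$, and to $y_1$ with the remaining probability.
2. If $x$ is in a corridor but not last, move to the next state of the corridor.
3. If $x$ is last in corridor $(j,i)$, move to $\bot$ with probability $\kappa$ if the corridor is bad, and with probability $0$ if not. Failing that, return to $y_j$ with probability $1-p$ and *advance* to $y_{j+1}$ with probability $p$. Advancing from stage $K$ means moving to $\top$ with probability $v$ and to $\bot$ otherwise.

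For a pair $z$ whose state lies in $N\setminus O$, the rules are these.

4. If $z\in Z$, move to $t_z$ with probability $\lambda_z$. Otherwise follow $\Delta(z)$, replacing any successor in $O$ by $y_1$.
5. If $z\notin Z$ and $Q'(z)>v$, move to $\top$ with probability $g_v(Q'(z))$ and otherwise to $y_1$. If $z\notin Z$ and $Q'(z)\le v$, move to $y_1$ with probability $Q'(z)/v$ and otherwise to $\bot$.

Only rule 3 depends on $\theta$.

**Step 3: The new MDP is an instance.** All its transition distributions are convex combinations of finitely many measures, which gives B.

For D, transitions within $N\setminus O$ are dominated by those of $\Delta$. Since the original MDP satisfies D, no strategy stays in $N\setminus O$ forever with positive probability. From anywhere in $O$, every strategy terminates within a fixed number of steps with probability at least $p^K$, and never returns to $N\setminus O$.

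For C, consider

$$f=Q'\cdot\Big(1-\kappa\sum_j e_{j,\theta_j}\Big).$$

The sum consists of non-negative $1/r$-Lipschitz terms, one for each of $2K$ disjoint balls. It equals their maximum, so it is $1/r$-Lipschitz. Hence $f$ has Lipschitz constant at most $C'+\kappa/r=C$.

The function $\bar f$ equals $V'$ outside $O$. It equals $v$ at each $y_j$, by action $\alpha_{1-\theta_j}$. It equals $v$ on good corridors and $(1-\kappa)v$ on bad ones. Substituting these values into rules 1–5, and using (1) for rule 4, shows that the expectation of $\bar f$ after any pair is $f$ at that pair. By Lemma 1, $f$ is the new state-action value function.

Rule 4 changes $\Delta(z)$ by at most $\eta$, so the earlier answers remain valid. Give the new instance an oracle that repeats them and answers all other transition queries exactly. Its sampler starts with the pairs already returned, followed by $n^*$ copies of $(s_0,\alpha_0)$, where $n^*$ is specified in Step 6 and irrelevant in Step 5. With this oracle the algorithm again outputs $(\pi,b)$. By soundness, $b$ is at most the average winning probability of $\pi$.

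**Step 4: Winning without visiting $y_1$.** A pair $(s,a)$ governed by rule 5 leads to $\top$, $\bot$ or $y_1$. It leads to $\top$ with probability

$$g_v(Q'(s,a))\le g_v(Q(s,a))\le G(s).$$

Let $a$ be the first action. If $(s_0,a)\notin Z$, convexity of $g_v$ gives $g_v(Q(s_0,a))\le\Delta(s_0,a)\langle G\rangle\le\Gamma$.

If $(s_0,a)\in Z$, then by E2 the successor is almost surely not a state occurring in $Z$. So it is terminal, equal to $y_1$, or governed by rule 5 under every action. From each such state, $G$ bounds the probability of winning without visiting $y_1$. Since rule 4 changes the distribution by at most $\eta$, the total is at most $\Delta(s_0,a)\langle G\rangle+\eta$.

Thus $\pi$ wins without visiting $y_1$ with probability at most $\Gamma+\eta$. Moreover, almost surely $y_1$ is first visited by time $2$ or never. It remains to bound by $\eta$ the average probability of advancing through all $K$ stages.

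**Step 5: Case (a).** Choose $K$ with $(2/3)^K\le\eta$, any admissible $r$, and $\ell_j=1$ for all $j$. Fix the corridor states.

Generate the run with the $\kappa$-risk of rule 3 switched off. Since $\pi$ makes no queries, the law of this run does not depend on $\theta$. The true run is obtained by sending it to $\bot$, with probability $\kappa$, at each passage through a bad corridor.

The numbers $J_1,\dots,J_K$ of passages needed to advance can be drawn beforehand. They are independent and geometric with parameter $p$. A run that advances from stage $j$ uses one of its two corridors at least $J_j/2$ times, and this corridor is bad with probability $1/2$. Averaging over $\theta$, the probability of advancing through all stages is at most

$$\mathbb E\prod_{j=1}^K\frac{1+(1-\kappa)^{J_j/2}}2=\Big(\frac{1+\mathbb E(1-\kappa)^{J_1/2}}2\Big)^K.$$

For small $p$, this is at most $(2/3)^K\le\eta$.

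**Step 6: Case (b).** We may assume that the budget $q$ is non-decreasing. By F, we can choose admissible $K$ and $r$ with $K\kappa$ so large that $(1-\kappa/2)^K\le\eta$. Set

$$p=1,\qquad n_1=2,\qquad \ell_j=q(n_j)+1,\qquad n_{j+1}=n_j+\ell_j+1,\qquad n^*=q(n_K).$$

The run visits $y_j$ at most once, and no later than time $n_j$. Before acting there, the controller has made fewer than $\ell_j$ queries, and its sampler queries have returned only $(s_0,\alpha_0)$.

Call a corridor state of stage $j$ *revealed* if it is first in its corridor or its predecessor has been queried. As long as no unrevealed state has been queried, the controller's observations are determined by the revealed states and by randomness independent of the unrevealed ones. The unrevealed states have atomless distributions, so the next query hits one with probability zero. By induction, almost surely only revealed states are queried. Querying the last state of a corridor would then take $\ell_j$ queries. So neither last state of stage $j$ is queried before the action at $y_j$.

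Compare two executions that share all randomness except for the bit $\theta_j$. Their MDP differ only at those two last states. Almost surely the executions therefore agree up to and including the transition out of $y_j$. If they enter a corridor, it is bad in exactly one of them. Hence

$$\Pr[\text{advance from stage }j]\le(1-\kappa/2)\,\Pr[\text{visit }y_j],$$

and all stages are passed with probability at most $(1-\kappa/2)^K\le\eta$.

In both cases $b\le\Gamma+2\eta$. Letting $\eta\to0$ proves the theorem. ∎

### A.2 Proof of Theorem 6

**Soundness.** We show that greedy play for $L_t$ wins from each $s$ with probability at least $G_t(s)$. This is clear if $s\in T$ or $V(s)\le u_t$, so assume $s\in N$ and $V(s)>u_t$.

Every state of $N$ with value above $u_t$ is settled, and in a settled state the greedy action is optimal. So $V(X_n)$ is a martingale until the run enters $T$ or $\{V\le u_t\}$. The latter set contains $R$, so by D this happens almost surely. If $P$ is the probability of stopping in $T$, optional stopping gives $V(s)\le P+(1-P)u_t$. Thus $P\ge g_{u_t}(V(s))\ge G_t(s)$.

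The output strategy therefore wins with probability at least $\Delta(s_0,a_i)\langle G_t\rangle\ge b_t$.

**Convergence.** We claim that $G_t\ge G-o(1)$ uniformly. If $v^*=1$, then $G$ is the indicator of $T$ and the claim is clear.

Otherwise take $u\in(v^*,1)$. On the compact set of states in the closure of $N$ with $V\ge u$, the continuous function $V-V_2$ is positive, and hence at least some $\delta>0$. Once $U_t-L_t<\delta/2$ everywhere, all states of $N$ in this set are settled. By Lemma 2, $\limsup_t u_t\le u$, and so $\limsup_t u_t\le v^*$. The claim follows because $\bar L_t\to V$ uniformly, and $g_u(x)$ is non-increasing in $u$ and uniformly continuous in $(u,x)$ for $u$ bounded away from $1$.

Consequently $\liminf_t b_t\ge\sup_i\Delta(s_0,a_i)\langle G\rangle$. By continuity in the action, this supremum is $\Gamma$. On regular instances, Theorem 3(a) gives $b_t\le\Gamma$. ∎

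### A.3 Proof of Theorem 9

**Parameters.** Put

$$\gamma=1-\frac1H,\qquad\beta=\frac{64\varepsilon\Lambda}H,\qquad r=\frac\beta C,\qquad h=\frac{2\Lambda r}H,\qquad J=\Big\lfloor\frac H{4\Lambda}\Big\rfloor.$$

Let $m,k$ be the largest integers with $2^{m+2}\le\lfloor1/(4r)\rfloor^d$ and $2^{k+1}\le J^d$. The hypotheses give $\beta\le2^{-14}$, $J\ge H/(8\Lambda)$, $m,k\ge1$, $m+2\le\Lambda$ and $k+1\le\Lambda$. They also give

$$2^m\ge\frac18\Big(\frac{CH}{512\,\varepsilon\Lambda}\Big)^d\ge64J,\qquad 2^k\ge\frac14\Big(\frac H{8\Lambda}\Big)^d.$$

It therefore suffices to refute $n_{\rm off}\le2^{m+k}/64$ together with $n_{\rm run}\le2^m/64$. Sampler queries are useless, since the sampler may begin with $n_{\rm off}+n_{\rm run}$ copies of one pair.

**Step 1: A finite system.** To *step to* a state means to move there with probability $\gamma$, and to each of $\top,\bot$ with probability $1/(2H)$.

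The *decision tree* is a complete binary tree of depth $m$ with root $o$. From its leaf $i$, both actions step to the root $o_i$ of a separate *search tree*, a complete binary tree of depth $k$. At an inner node of any tree, action $a$ steps to child $a$. At a leaf of search tree $i$, action $0$ steps to the leaf itself and action $1$ steps to $o_i$.

One of the $2^{m+k}$ search leaves, chosen uniformly, is the *needle*. Let $i^*$ be the index of its tree. At the needle, the probabilities of $\top$ and $\bot$ are changed to $(\frac12+\beta)/H$ and $(\frac12-\beta)/H$.

A node at graph distance $t$ from the needle has value $\frac12+\beta\gamma^t$, and a node that cannot reach the needle has value $\frac12$. All state-action values at nodes lie in $[\frac12,\frac12+\beta]$. In search tree $i^*$ every node is within distance $2k+1$ of the needle. So within any one search tree, state-action values differ by at most

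$$\beta(1-\gamma^{2k+2})\le2\Lambda\beta/H=Ch.\tag{2}$$

**Step 2: Embedding in the cube.** The lattice $s_0+4r\mathbb Z^d$ has at least $2^{m+2}$ points in the cube. Keep the point $s_0$ for itself, and assign distinct further points to the decision nodes and to the search trees. Call these $3\cdot2^m$ points *centres*. Decision nodes are located at their centres.

The *plateau* of a centre is the set of points of the cube within distance $r$ of it. It contains a cube of side $r$, and hence $\lfloor r/(2h)\rfloor^d=J^d$ disjoint open balls of radius $h$. Locate the nodes of each search tree at the midpoints of such *small balls* in its plateau. Let both actions at $s_0$ step to a uniformly random point of the plateau of $o$.

For a centre $c$, let $\Delta_c(a)$ be the transition of $s_0$, of the decision node, or of the root of the search tree, as appropriate. Let $\chi$ be the uniform distribution on $\{\top,\bot\}$. Define $\Delta(x,a)$ by the first case that applies:

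- in the small ball of node $u$ of search tree $i$, it is $\tau\Delta(u,a)+(1-\tau)\Delta(o_i,a)$ with $\tau=1-\rho(x,u)/h$;
- within distance less than $2r$ of a centre $c$, it is $w_c(x)\Delta_c(a)+(1-w_c(x))\chi$;
- elsewhere it is $\chi$.

The nodes keep their values, and $Q(\cdot,a)$ is the corresponding interpolation. It is continuous and piecewise linear. Its slope is at most $\beta/r=C$ outside the small balls, and at most $C$ inside them by (2). Since the cube is convex, $Q(\cdot,a)$ is $C$-Lipschitz. On the plateau of a decision node it is constant.

**Step 3: The hidden copy.** For each decision node $u$, draw a *twin* $u'$ uniformly and independently from its plateau. We change the transitions at the twins. An inner twin steps to the twins of its children.

Put $\xi=\beta\gamma^{k+1}$. Decision leaf $i^*$ has value $\frac12+\xi$, all other decision leaves have value $\frac12$, and a step to $o'$ has value $\frac12+\xi\gamma^{m+1}$. Under both actions, each twin leaf mixes a step to $o'$ with a terminal state so as to keep its value:

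- the twin of $i^*$ mixes with $\top$;
- every other twin leaf is *bad*, and mixes with $\bot$ with weight $\lambda=\xi\gamma^{m+1}/(\frac12+\xi\gamma^{m+1})\le2\beta$.

In case (i), the start state is $o'$. In case (ii), it is $s_0$, and we make one more change. Run the deterministic first phase on the *plain* system, which has no needle and no twins. Give every point of the plateau of $o$ that it does not query the transitions of $o'$.

These changes preserve the equation $Q=\Delta\langle\bar Q\rangle$ and Assumption D.H. By Lemma 1, $Q$ is unchanged. All transitions are convex combinations of finitely many measures, so B holds, and the result is an instance.

**Step 4: A reference execution.** The *reference system* is obtained by removing the change at the needle and making all twin leaves bad, with the same $\lambda$. It need not be an instance, but the query limits still apply. It does not depend on the choice of the needle, and it differs from the real system only in the needle's small ball and at the twin of $i^*$.

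Execute the procedure on both systems with shared randomness, stopping the run at its $J$-th arrival at a twin leaf. Let $E$ be the event that the reference execution queries the needle's small ball, or queries or visits the twin of $i^*$. Outside $E$, the two executions coincide.

The first phase of the reference execution almost surely queries no twin. Indeed, until it does, it receives the answers of the plain system, which are independent of the twins. In case (ii), it also avoids the additionally changed points, by their definition. Since the whole reference execution is independent of the needle,

$$\Pr[E]\le\frac{n_{\rm off}+n_{\rm run}}{2^{m+k}}+\frac{n_{\rm run}+J}{2^m}\le\frac1{16}.$$

Let $\omega$ consist of the instance and the coins of the first phase. By Markov's inequality, $\Pr[E\mid\omega]\le1/8$ holds with probability at least $1/2$. Fix such an $\omega$.

**Step 5: The loss.** Arriving at twin leaves $J$ times takes at most $J\Lambda$ steps. Whatever the controller does, the reference run gets that far with probability at least

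$$1-\frac{J\Lambda}H-J\lambda\ge1-\frac14-32\varepsilon\ge\frac58.$$

So with probability at least $1/2$, the real run arrives at bad twin leaves $J$ times.

In each such descent of the hidden tree, some action leaves the path to the twin of $i^*$. That action has value $\frac12$, while its state has value at least

$$\tfrac12+\xi\gamma^m\ge\tfrac12+\beta(1-2\Lambda/H)\ge\tfrac12+\beta/2.$$

By Lemma 1(3), the controller falls short of the value by at least

$$\frac12\cdot J\cdot\frac\beta2\ge2\varepsilon .$$

Hence, on some instance, the controller fails to be $\varepsilon$-optimal at the chosen start state with probability at least $1/2$. This contradicts (i) and (ii), respectively. ∎
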